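\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{State Evolution for Spatially Coupled Systems of Exponential Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State evolution for long-memory message-passing (LM-MP) in spatially coupled systems is known when the section size $N$ tends to infinity with the chain length $L$ and the number of iterations fixed. This paper gives a finite-size framework in which both may be exponential in $N$. A step at the receiver, called regeneration, gives up a small amount of signal-to-noise ratio to keep finite-size errors from accumulating. The resulting error bound is polynomial in the number of updates per section and does not depend on the total number of iterations. Neither stability nor separability is assumed. The framework yields a version of orthogonal approximate message-passing (OAMP) that updates each section $O(1/\epsilon)$ times. With probability at least $1-L\exp(-\epsilon^{C}N)$, its error covariance is within $\epsilon$ of state evolution in all sections and at all iterations, where state evolution is that of Bayes-optimal OAMP with the noise variance divided by $1-\epsilon$. A converse shows that the exponential order of the chain length is optimal.
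\end{abstract}

\section{Introduction}
We study the recovery of $L$ signal vectors $\bs{x}[0],\ldots,\bs{x}[L-1]\in\mathbb{R}^{N}$ from the spatially coupled measurements
\begin{equation}\label{model}
\bs{y}[\ell]=\sum_{l=0}^{L-1}\gamma[\ell][l]\bs{A}[\ell][l]\bs{x}[l]+\bs{w}[\ell]\in\mathbb{R}^{M},
\qquad \ell=0,\ldots,L+W-1.
\end{equation}
Here $M\le N$, the coefficient $\gamma[\ell][l]$ vanishes unless $0\le\ell-l\le W$, the matrices $\bs{A}[\ell][l]$ are known, and the vectors $\bs{w}[\ell]\sim\mathcal{N}(\bs{0},\sigma^{2}\bs{I})$ are independent. Spatial coupling~\cite{KRU,KMSSZ} works through a wave of accurate estimates that starts at the ends of the chain. The rate loss is $W/L$, so long chains are desirable. The wave advances at most $W$ sections per iteration, so the number of iterations must grow linearly in $L$.

For Gaussian matrices, approximate message-passing (AMP) with spatial coupling reaches the information-theoretic compression limit~\cite{DJM,JM}. For right-orthogonally invariant matrices, the role of AMP is played by orthogonal AMP (OAMP), also called vector AMP~\cite{MP,RSF,T20}.

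Takeuchi~\cite[Theorem~1]{T23} proved state evolution for (\ref{model}) with such matrices and general long-memory message-passing (LM-MP), in which an update may use all earlier messages. He derived the error covariance of Bayes-optimal OAMP from it~\cite[Theorem~2]{T23}, and proved information-theoretic optimality in~\cite{T24}. These results let $N\to\infty$ with $L$ and the iteration number $t$ fixed. They do not say how long a chain can be decoded with sections of a given size.

Existing finite-size results cover few iterations. Concentration is known up to about $\log N/\log\log N$ iterations for AMP~\cite{RV} and vector AMP~\cite{CR}, and the same inductive method applies to spatially coupled Gaussian matrices~\cite{RHV}. Reeves~\cite{Reeves} reached $o(\log N)$ iterations for Gaussian matrices and non-separable functions. \c{C}akmak et al.~\cite{Cakmak} treated non-separable OAMP with fixed numbers of Haar matrices and iterations. Li and Wei~\cite{LW22,LW24} reached polynomially many iterations in particular uncoupled problems with Gaussian matrices. We know of no result for (\ref{model}) with orthogonally invariant matrices that follows the wave through a chain of length $L\gg\log N$.

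This paper extends state evolution to $L=e^{cN}$. Each multiplication by an orthogonal matrix is followed by \emph{regeneration}, a linear recombination of vectors that the receiver already holds. The error in a regenerated message does not inherit the errors in earlier messages. Earlier errors only affect whether regeneration is feasible, and a small margin in signal-to-noise ratio (SNR) ensures that it is. Theorem~\ref{thm_SE} states the resulting framework, for arbitrary schedules and non-separable Lipschitz functions.

Theorem~\ref{thm_OAMP} applies the framework to OAMP and tracks the recursions of \cite{T23} simultaneously for all sections and all $t$. The total number of matrix-vector products is linear in $L$. Theorem~\ref{thm_converse} shows that no estimator has such a guarantee for $L\ge e^{CN}$.

The measurement system is unchanged, but the algorithm is modified and an arbitrarily small margin is required. Section~\ref{sec_converse} shows that \cite[Theorem~1]{T23} does not extend to long chains as it stands. We make no claim about unmodified OAMP on long chains.

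Several ingredients come from earlier work. We use the conditioning technique~\cite{Bolthausen,RSF,T20} in the sequential form of \cite{Lu}, and complete its output to Gaussian vectors as in \cite{LW22,Reeves}. Whitening of iterates appears in \cite{MW}, sufficient statistics of past messages in \cite{T22}, and dither against degenerate covariances in \cite{BMN}. Held-out measurements were used in \cite{Ward}, and the counting argument for reusing them is from \cite{Dwork}. Updating only near the wave is the principle of windowed decoding~\cite{ISUW}. The new ingredient is regeneration and its analysis at unbounded depth.

\section{Finite-Size Framework of State Evolution}
We use the vector form of (\ref{model}) from \cite{T23}. Let $\mathcal{W}[\ell]$ be the set of $l\in\{0,\ldots,L-1\}$ with $0\le\ell-l\le W$, and put $\tilde\gamma[\ell][l]=|\mathcal{W}[\ell]|^{1/2}\gamma[\ell][l]$. Stack the vectors $\tilde\gamma[\ell][l]\bs{x}[l]$, $l\in\mathcal{W}[\ell]$, into $\vec{\bs{x}}[\ell]$, and concatenate the matrices $|\mathcal{W}[\ell]|^{-1/2}\bs{A}[\ell][l]$ into $\bs{A}[\ell]$. Then
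\[
\bs{y}[\ell]=\bs{A}[\ell]\vec{\bs{x}}[\ell]+\bs{w}[\ell],\qquad
\bs{A}[\ell]=\bs{U}[\ell]\bs{\Sigma}[\ell]\bs{V}^{\T}[\ell],
\]
where the singular-value decomposition is known to the receiver. We omit $\ell$ when one row section is considered, and write $n=|\mathcal{W}[\ell]|N$. The symbol $\ip{\bs{u}}{\bs{v}}$ means $\bs{u}^{\T}\bs{v}$ divided by the dimension, $|\bs{u}|^{2}=\ip{\bs{u}}{\bs{u}}$, and $\|\cdot\|$ is the Euclidean or spectral norm. In this section the signals are deterministic. Put $\bs{z}=\bs{V}^{\T}\vec{\bs{x}}$ and $P=|\vec{\bs{x}}|^{2}$.

Each row section has two modules. Module~A estimates $\bs{s}=\bs{z}$ and module~B estimates $\bs{s}=\vec{\bs{x}}$. They are joined by two \emph{links}, $\A\to\B$ and $\B\to\A$. An LM-MP algorithm is a finite sequence of updates, fixed in advance. In the $k$th update of a link, the sender computes $\bs{p}_{k}=\bs{F}_{k}(\bs{v})\in\mathbb{R}^{n}$ and the other module receives a message $\bs{r}_{k}$. The argument $\bs{v}$ is a prescribed list of \emph{inputs}. An input is a message delivered earlier on any link, a vector $\bs{z}[\ell']$, or a member of a family of independent standard Gaussian vectors representing noise and dither. Conventional LM-MP takes $\bs{r}_{k}=\bs{V}\bs{p}_{k}$ or $\bs{V}^{\T}\bs{p}_{k}$. We use Algorithm~\ref{alg} instead.

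State evolution is described by a \emph{Gaussian model}. Each link is assigned a target gain vector $\bar{\bs{a}}$ and a positive definite target covariance $\bar{\bs{\Gamma}}=\bs{R}\bs{R}^{\T}$, with $\bs{R}$ lower triangular. In the Gaussian model, $\bs{z}$ is replaced by $\bar{\bs{z}}\sim\mathcal{N}(\bs{0},P\bs{I})$ and the messages by
\begin{equation}\label{gaussian_model}
\bar{\bs{r}}_{k}=\bar a_{k}\bar{\bs{s}}+\sum_{j\le k}R_{kj}\bar{\bs{g}}_{j},\qquad\bar{\bs{g}}_{j}\sim\mathcal{N}(\bs{0},\bs{I}).
\end{equation}
Here $\bar{\bs{s}}=\bar{\bs{z}}$ in module~A and $\bar{\bs{s}}=\vec{\bs{x}}$ in module~B. The vectors $\bar{\bs{z}}$, the vectors $\bar{\bs{g}}_{j}$ of all links, and the Gaussian inputs are mutually independent. Let $\bar{\bs{v}}$ denote the inputs in this model and put $\bar{\bs{p}}_{k}=\bs{F}_{k}(\bar{\bs{v}})$. The gains and covariances supplied by the sender are
\begin{equation}\label{supplied}
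a_{k}=P^{-1}\E\ip{\bar{\bs{s}}}{\bar{\bs{p}}_{k}},\qquad
\Gamma_{jk}=\E\ip{\bar{\bs{p}}_{j}}{\bar{\bs{p}}_{k}}-Pa_{j}a_{k}.
\end{equation}
We write $\bs{a}_{k}$, $\bs{\Gamma}_{k}$, $\bar{\bs{a}}_{k}$, $\bar{\bs{\Gamma}}_{k}$ for the leading parts of size $k$, and put $\bar{\bs{\theta}}=\bs{R}^{-1}\bar{\bs{a}}$.

The assumptions involve a size parameter $K\ge2$ and an accuracy $\Delta>0$.

\begin{assumption}\label{as_matrix}
The matrices $\bs{V}[\ell]$ are Haar-distributed. In each row section, $K^{-1}\le P\le K$, and the receiver knows a deterministic $\hat P$ with $|\hat P-P|\le\Delta$. It also has a \emph{probe} $\bs{\xi}=\bs{\Xi}(\bs{z},\omega)$, where $\omega$ is a random seed. For all fixed $\bs{z},\bs{u}$ with $|\bs{z}|^{2}=P$ and $|\bs{u}|=1$, and all $\tau>0$,
\[
\Pr\left(|\ip{\bs{u}}{\bs{\Xi}(\bs{z},\omega)-\bs{z}}|>K\sqrt{\tau/N}\right)\le2e^{-\tau}.
\]
The matrices, seeds, and Gaussian inputs are mutually independent.
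\end{assumption}

A probe is a very noisy observation of $\bs{z}$. Lemma~\ref{lem_probe} extracts one from $\bs{y}$, so it requires no additional measurements.

\begin{assumption}\label{as_function}
Each link is updated at most $K$ times, and all vectors have dimension at most $KN$. Each $\bs{F}_{k}$ is $K$-Lipschitz and has at most $K$ inputs. Moreover, $\E|\bar{\bs{p}}_{k}|^{2}\le K$, $\|\bar{\bs{\Gamma}}\|\le K$, and
\begin{equation}\label{onsager}
|\E\ip{\bar{\bs{p}}_{k}}{\bar{\bs{g}}_{j}}|\le\Delta\quad\text{for every $\bar{\bs{g}}_{j}$ of the reverse link.}
\end{equation}
\end{assumption}

By Stein's lemma, the usual Onsager correction with expected divergences makes the left side of (\ref{onsager}) zero.

\begin{assumption}\label{as_margin}
For every link and every $k$, we have $\bs{\Gamma}_{k}\succeq K^{-1}\bs{I}$ and
\begin{equation}\label{margin}
\bar{\bs{a}}_{k}^{\T}\bar{\bs{\Gamma}}_{k}^{-1}\bar{\bs{a}}_{k}+K^{-1}\le\bs{a}_{k}^{\T}\bs{\Gamma}_{k}^{-1}\bs{a}_{k}.
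\end{equation}
\end{assumption}

The two quadratic forms are SNRs. Thus the target asks for slightly less SNR than the sender supplies.

\begin{algorithm}[t]
\caption{Regeneration in the $k$th update of a link $X\to X'$, which is the $i$th update in its row section}
\label{alg}
\begin{algorithmic}[1]
\State Let $\bs{u}_{i}^{X}$ be the component of $\bs{p}_{k}$ orthogonal to $\bs{u}_{1}^{X},\ldots,\bs{u}_{i-1}^{X}$, scaled so that $|\bs{u}_{i}^{X}|=1$. Compute $\bs{u}_{i}^{X'}$ from $\bs{u}_{i}^{\B}=\bs{V}\bs{u}_{i}^{\A}$.
\State Let $\hat\alpha_{i}$ be the point of $\Delta\mathbb{Z}\cap[-K,K]$ nearest to $\ip{\bs{u}_{i}^{\A}}{\bs{\xi}}$. Put $\hat\rho_{i}=\hat P-\sum_{j\le i}\hat\alpha_{j}^{2}$ and $\hat\theta_{i}=\hat\alpha_{i}/\sqrt{\hat\rho_{i-1}\hat\rho_{i}}$.
\State $\bs{o}_{i}=\sqrt{\hat\rho_{i-1}/\hat\rho_{i}}\,\big(\bs{u}_{i}^{X'}+\hat\alpha_{i}\hat\rho_{i-1}^{-1}\sum_{j<i}\hat\alpha_{j}\bs{u}_{j}^{X'}\big)$.
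\State Let $i_{1}<\cdots<i_{k}=i$ be the updates of this link. Choose a Euclidean unit vector $\bs{c}_{k}\in\mathbb{R}^{k+1}$, orthogonal to the zero-padded vectors $\bs{c}_{1},\ldots,\bs{c}_{k-1}$ of this link, with $(0,\hat\theta_{i_{1}},\ldots,\hat\theta_{i_{k}})\bs{c}_{k}=\bar\theta_{k}$.
\State Deliver $\bs{r}_{k}=\sum_{j\le k}R_{kj}(\bs{d},\bs{o}_{i_{1}},\ldots,\bs{o}_{i_{k}})\bs{c}_{j}$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $\bs{d}$ is a standard Gaussian vector drawn once per link, independently of everything else. Choices are made by a fixed measurable rule, and the algorithm aborts if a line cannot be executed. Lines~1--3 produce an observation of $\bs{s}$ with gain close to $\hat\theta_{i}$ and nearly standard Gaussian noise. Lines~4 and 5 discard the surplus SNR and impose the target covariance. Each update costs one multiplication by $\bs{V}$ or $\bs{V}^{\T}$.

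A \emph{test function} is a real function $\varphi$ of at most $K$ inputs such that
\[
|\varphi(\bs{v})-\varphi(\bs{v}')|\le KN^{-1}\big(\sqrt N+\|\bs{v}\|+\|\bs{v}'\|\big)\|\bs{v}-\bs{v}'\|.
\]
Empirical averages of second-order pseudo-Lipschitz functions are of this type.

\begin{theorem}\label{thm_SE}
There is an absolute constant $\nu$ with the following property. Let Assumptions~\ref{as_matrix}--\ref{as_margin} hold with $\Delta\le K^{-\nu}$ and $1\le\log N\le N\Delta^{2}$. Fix any $J$ test functions. With probability at least $1-(L+W+J)e^{-N\Delta^{2}}$, the algorithm does not abort and all $J$ functions satisfy
\[
|\varphi(\bs{v})-\E\varphi(\bar{\bs{v}})|\le K^{\nu}\Delta.
\]
\end{theorem}

\begin{proof}
Write $x\lesssim y$ if $x\le K^{O(1)}y$, where $O(1)$ is an absolute constant. Write $x\approx y$ if the difference is $\lesssim\Delta$, measured in $|\cdot|$ for $n$-dimensional vectors and entrywise otherwise. The exponent $\nu$ is chosen last. Note that $N\ge K^{2\nu}$. The Cauchy--Schwarz inequality gives $a_{k}^{2}\le K^{2}$, so
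\begin{equation}\label{snr_bound}
\sum_{j\le k}\bar\theta_{j}^{2}=\bar{\bs{a}}_{k}^{\T}\bar{\bs{\Gamma}}_{k}^{-1}\bar{\bs{a}}_{k}\le\bs{a}_{k}^{\T}\bs{\Gamma}_{k}^{-1}\bs{a}_{k}\le K^{4}.
\end{equation}
It follows that $\|\bar{\bs{a}}\|\lesssim1$ and, by Assumption~\ref{as_function}, that $|\bs{F}_{k}(\bs{0})|\lesssim1$.

Steps~2--4 define a good event. Each tail bound there gives a deviation $\lesssim\sqrt{\tau/N}+\tau/N$ outside probability $2e^{-\tau}$, for $\tau\ge1$. It is applied to at most $N^{K^{O(1)}}$ variables per row section or test function. We take $\tau=K^{O(1)}N\Delta^{2}$ with a sufficiently large exponent. Since $\log N\le N\Delta^{2}$, all deviations are then $\lesssim\Delta$ outside total probability $(L+W+J)e^{-N\Delta^{2}}$.

\emph{Step 1: An identity.}
Fix a row section. The following formulas hold in both modules with the same scalars, because $\bs{V}$ is orthogonal. Put $\alpha_{i}=\ip{\bs{u}_{i}}{\bs{s}}$ and $\rho_{i}=P-\sum_{j\le i}\alpha_{j}^{2}$. If $\rho_{i-1}>0$, the component of $\bs{u}_{i}$ orthogonal to $\bs{s},\bs{u}_{1},\ldots,\bs{u}_{i-1}$ is
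\[
\bs{u}_{i}-\frac{\alpha_{i}}{\rho_{i-1}}\Big(\bs{s}-\sum_{j<i}\alpha_{j}\bs{u}_{j}\Big),
\]
and its squared length is $\rho_{i}/\rho_{i-1}$. If $\rho_{i}>0$, normalize it to $\bs{e}_{i}$. With $\bs{e}_{0}=\bs{s}/\sqrt P$, the vectors $\bs{e}_{0},\ldots,\bs{e}_{i}$ are orthonormal for $\ip{\cdot}{\cdot}$. Put $\theta_{i}=\alpha_{i}/\sqrt{\rho_{i-1}\rho_{i}}$. Rearranging gives
\begin{equation}\label{identity}
\sqrt{\frac{\rho_{i-1}}{\rho_{i}}}\Big(\bs{u}_{i}+\frac{\alpha_{i}}{\rho_{i-1}}\sum_{j<i}\alpha_{j}\bs{u}_{j}\Big)=\theta_{i}\bs{s}+\bs{e}_{i},
\qquad
\frac1{\rho_{i}}=\frac1P+\sum_{j\le i}\theta_{j}^{2}.
\end{equation}

\emph{Step 2: Gaussian vectors.}
First reveal the Gaussian inputs, the vectors $\bs{d}$, the seeds, and all $\bs{z}[\ell]$. Then reveal the products in line~1 in the order of the updates. A Haar matrix conditioned on its action on a subspace is a uniformly distributed isometry between the orthogonal complements~\cite{RSF,T20}. Every vector multiplied in line~1 is a function of the past. By induction, the matrices $\bs{V}[\ell]$ are therefore conditionally independent given the past, and each is uniform subject to its own revealed products.

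In update $i$, the vector $\bs{e}_{i}^{X}$ is a function of the past. Hence $\bs{e}_{i}^{X'}$ is conditionally uniform on the sphere $|\cdot|=1$ in the orthogonal complement of $\bs{e}_{0}^{X'},\ldots,\bs{e}_{i-1}^{X'}$. Draw an independent chi variable $\chi_{i}$ with $n-i$ degrees of freedom and independent $\zeta_{ij}\sim\mathcal{N}(0,1)$, and set
\[
\bs{g}_{i}=n^{-1/2}\Big(\chi_{i}\bs{e}_{i}^{X'}+\sum_{j=0}^{i-1}\zeta_{ij}\bs{e}_{j}^{X'}\Big).
\]
This vector is standard Gaussian and independent of the past. Define $\bs{g}_{0}$ from $\bs{e}_{0}^{\A}$ in the same way and put $\bar{\bs{z}}=\sqrt P\bs{g}_{0}$. If the algorithm aborts or some $\rho_{i}$ vanishes, stop and draw all remaining $\bs{g}_{i}$ independently.

The vectors $\bs{g}_{i}$ of all sections, the vectors $\bs{d}$, and the Gaussian inputs are now independent standard Gaussian vectors. By concentration of Gaussian norms, we may include in the good event that all of them have Euclidean norm $\lesssim\sqrt N$, and that
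\begin{equation}\label{coupling}
\bar{\bs{z}}\approx\bs{z},\qquad\bs{g}_{i}\approx\bs{e}_{i}^{X'}\quad\text{whenever $\bs{e}_{i}$ has been constructed.}
\end{equation}

\emph{Step 3: Reuse of the probe.}
The entire algorithm uses the seed $\omega[\ell]$ only through the numbers $\hat\alpha_{j}$ of section $\ell$. Force the first $i-1$ of these numbers to take prescribed grid values. The vector $\bs{u}_{i}^{\A}$ produced by this forced run, if any, and $\bs{z}[\ell]$ are jointly independent of $\omega[\ell]$. Thus the bound in Assumption~\ref{as_matrix} applies to them. There are at most $2K(2K/\Delta+1)^{2K}\le N^{K^{O(1)}}$ choices of $i$ and the prescribed values, and the actual run agrees with one of them. We may therefore include in the good event that
\begin{equation}\label{alpha}
\hat\alpha_{i}\approx\alpha_{i}\quad\text{whenever $\bs{u}_{i}$ is defined.}
\end{equation}
The restriction to $[-K,K]$ is harmless because $|\alpha_{i}|\le\sqrt K$.

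\emph{Step 4: Uniform concentration.}
For a link scheduled for $m$ updates, let $\bs{G}=(\bs{d},\bs{g}_{i_{1}},\ldots,\bs{g}_{i_{m}})$. A \emph{frame} for the link is an orthonormal list $\bs{c}_{1},\ldots,\bs{c}_{m}\in\mathbb{R}^{m+1}$. Given a frame for each link, put $\bar{\bs{g}}_{j}=\bs{G}\bs{c}_{j}$ in (\ref{gaussian_model}). For deterministic frames, this realizes the Gaussian model exactly.

Consider the $J$ variables $\varphi(\bar{\bs{v}})$ and, for each link, the variables
\begin{equation}\label{statistics}
\ip{\bar{\bs{s}}}{\bar{\bs{p}}_{j}},\qquad\ip{\bar{\bs{p}}_{j}}{\bar{\bs{p}}_{k}},\qquad\ip{\bar{\bs{p}}_{j}}{\bs{g}},
\end{equation}
where $\bs{g}$ is any column of the matrix $\bs{G}$ of the reverse link. Except for the last type, their expectations do not depend on the frames. The column $\bs{g}$ is a combination of the reverse link's $\bar{\bs{g}}_{j}$, with coefficients in $[-1,1]$, plus a centered vector independent of the Gaussian model. So (\ref{onsager}) bounds the last expectation by $K\Delta$.

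Each variable depends on $K^{O(1)}$ frame entries and on a standard Gaussian vector $\bs{Z}$ of dimension $\lesssim N$. Its gradient in $\bs{Z}$ has norm $\lesssim(\sqrt N+\|\bs{Z}\|)/N$. The Maurey--Pisier inequality~\cite{Pisier} states that, for locally Lipschitz $F$ and $\tau\ge1$,
\[
(\E|F(\bs{Z})-\E F(\bs{Z})|^{\tau})^{1/\tau}\le O(\sqrt\tau)\,(\E\|\nabla F(\bs{Z})\|^{\tau})^{1/\tau}.
\]
With Markov's inequality, it gives a tail bound of the stated form. Apply this bound on a $1/N$-net of the relevant frames, which has $N^{K^{O(1)}}$ points. When $\|\bs{Z}\|\lesssim\sqrt N$, each variable is $K^{O(1)}$-Lipschitz in the frames. Hence, on the good event and \emph{simultaneously for all frames}, the last variable in (\ref{statistics}) is $\approx0$ and all the other variables are $\approx$ their expectations.

\emph{Step 5: Induction.}
The rest of the argument is deterministic on the good event. We prove that the following holds after every update:
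\begin{quote}
(H) No abort has occurred, all $\rho_{i}$ so far are positive, and on every link the sum of $\theta_{i}^{2}$ over its updates so far is at most $2K^{4}$.
\end{quote}
This is true initially. Suppose it holds at some time. Then (\ref{identity}) gives $1/\rho_{i}\le5K^{4}$. For large $\nu$, (\ref{alpha}) implies $\hat\rho_{i}\ge\rho_{i}/2$, and the coefficients in lines~2 and 3 are $\approx$ their versions without hats. By (\ref{identity}) and (\ref{coupling}),
\begin{equation}\label{observation}
\hat\theta_{i}\approx\theta_{i},\qquad\bs{o}_{i}\approx\hat\theta_{i}\bar{\bs{s}}+\bs{g}_{i}.
\end{equation}
Complete the vectors $\bs{c}_{j}$ chosen so far to frames in any way. Lines~4 and 5 and $\bs{R}\bar{\bs{\theta}}=\bar{\bs{a}}$ give
\begin{equation}\label{fresh}
\bs{r}_{k}\approx\bar{\bs{r}}_{k}\quad\text{for every message delivered so far.}
\end{equation}
We derived (\ref{fresh}) from (H), (\ref{coupling}), and (\ref{alpha}), without using (\ref{fresh}) for earlier messages. Since (H) contains no hidden constant, the hidden exponents do not grow during the induction.

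Let the next update be the $k$th of its link and the $i$th of its section. We work in the sending module. Let $\mathcal{I}\ni i$ index the $k$ updates of this link, and let $\mathcal{I}'$ index the earlier updates of the reverse link. For $j\le k$ and $m\in\mathcal{I}'$, put $a_{j}'=\ip{\bs{s}}{\bs{p}_{j}}/P$ and $E_{jm}=\ip{\bs{p}_{j}}{\bs{e}_{m}}$. By (\ref{coupling}), (\ref{fresh}), and Lipschitz continuity, $\bs{p}_{j}\approx\bar{\bs{p}}_{j}$ for all $j\le k$. Step~4 and (\ref{coupling}) then yield
\begin{equation}\label{gram}
\bs{a}'\approx\bs{a}_{k},\qquad\bs{E}\approx\bs{0},\qquad
\bs{\Gamma}':=[\ip{\bs{p}_{j}}{\bs{p}_{j'}}]_{j,j'\le k}-P\bs{a}'\bs{a}'^{\T}-\bs{E}\bs{E}^{\T}\approx\bs{\Gamma}_{k}.
\end{equation}
In particular, $\bs{\Gamma}'\succeq(2K)^{-1}\bs{I}$. This is the Gram matrix of $\bs{p}_{1},\ldots,\bs{p}_{k}$ after $\bs{s}$ and $\{\bs{e}_{m}:m\in\mathcal{I}'\}$ are projected out. Therefore $\bs{p}_{k}$ lies outside
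\[
\mathrm{span}\{\bs{s},\bs{p}_{1},\ldots,\bs{p}_{k-1},\bs{e}_{m}:m\in\mathcal{I}'\}=\mathrm{span}\{\bs{s},\bs{u}_{1},\ldots,\bs{u}_{i-1}\}.
\]
So line~1 can be executed, and $\rho_{i}>0$ by Step~1.

By (\ref{identity}), the vectors $\theta_{m}\bs{s}+\bs{e}_{m}$, $1\le m\le i$, span the same space as $\bs{u}_{1},\ldots,\bs{u}_{i}$. This space contains every $\bs{p}_{j}$ with $j\le k$, so
\[
\bs{p}_{j}=\sum_{m=1}^{i}\ip{\bs{p}_{j}}{\bs{e}_{m}}(\theta_{m}\bs{s}+\bs{e}_{m}).
\]
Let $\bs{T}$ be the $k\times k$ matrix with entries $\ip{\bs{p}_{j}}{\bs{e}_{m}}$, $m\in\mathcal{I}$. Then $\bs{T}\bs{T}^{\T}=\bs{\Gamma}'$ and $\bs{a}'=\bs{T}\bs{\theta}_{\mathcal{I}}+\bs{E}\bs{\theta}_{\mathcal{I}'}$. Since $\|\bs{\theta}_{\mathcal{I}'}\|^{2}\le2K^{4}$, (\ref{gram}) gives
\begin{equation}\label{key}
\|\bs{\theta}_{\mathcal{I}}\|^{2}
=(\bs{a}'-\bs{E}\bs{\theta}_{\mathcal{I}'})^{\T}\bs{\Gamma}'^{-1}(\bs{a}'-\bs{E}\bs{\theta}_{\mathcal{I}'})
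\approx\bs{a}_{k}^{\T}\bs{\Gamma}_{k}^{-1}\bs{a}_{k}.
\end{equation}
By (\ref{snr_bound}), $\|\bs{\theta}_{\mathcal{I}}\|^{2}\le2K^{4}$. Hence $1/\rho_{i}\le5K^{4}$, lines~2 and 3 can be executed, and (\ref{observation}) holds for the new index.

For large $\nu$, (\ref{margin}) and (\ref{key}) give $\|\hat{\bs{\theta}}_{\mathcal{I}}\|^{2}\ge\sum_{j\le k}\bar\theta_{j}^{2}$. The orthogonal complement of $\bs{c}_{1},\ldots,\bs{c}_{k-1}$ in $\mathbb{R}^{k+1}$ is a plane. The projection of $(0,\hat{\bs{\theta}}_{\mathcal{I}})$ onto it has squared length
\[
\|\hat{\bs{\theta}}_{\mathcal{I}}\|^{2}-\sum_{j<k}\bar\theta_{j}^{2}\ge\bar\theta_{k}^{2}.
\]
Some unit vector in the plane thus has the inner product required in line~4. This proves (H) after the update.

At the end of the run, (\ref{coupling}) and (\ref{fresh}) give $\varphi(\bs{v})\approx\varphi(\bar{\bs{v}})$, and Step~4 gives $\varphi(\bar{\bs{v}})\approx\E\varphi(\bar{\bs{v}})$.
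\end{proof}

With $\Delta^{2}=N^{-1}\log\{N(L+W+J)\}$, the failure probability is at most $1/N$. The length of the longest chain of dependent updates does not appear in the theorem. The parameter $K$ may be a small power of $N$.

To compare with \cite[Theorem~1]{T23}, start its error model from the zero estimate, and add $\bs{z}$ or $\vec{\bs{x}}$ to its error vectors to obtain $\bs{p}_{k}$ and $\bs{r}_{k}$. Its covariance recursion is the choice $(\bar{\bs{a}},\bar{\bs{\Gamma}})=(\bs{a},\bs{\Gamma})$, which has no margin. Instead, add independent $\mathcal{N}(\bs{0},\epsilon\bs{I})$ dither to each $\bs{p}_{k}$ and choose $(\bar{\bs{a}},\bar{\bs{\Gamma}})=(\bs{a},(1+\epsilon)\bs{\Gamma})$. Then $\bs{\Gamma}\succeq\epsilon\bs{I}$, and the margin is at least $\epsilon a_{1}^{2}/\{(1+\epsilon)\Gamma_{11}\}$. So Assumption~\ref{as_margin} holds for suitable $K$ whenever the first gain of each link is bounded away from zero.

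\section{Orthogonal AMP}
We now let the signals be random and fix a design noise variance $\bar\sigma^{2}$.

\begin{assumption}\label{as_OAMP}
The signal elements are independent copies of a sub-Gaussian variable $X$ with zero mean and unit variance. The matrices $\bs{V}[\ell]$ are Haar-distributed, and they, the signals, and the noise are mutually independent. The factors $\bs{U}[\ell]\bs{\Sigma}[\ell]$ are fixed. For a constant $C_{0}$ and all $\ell$, the numbers $\bar\sigma^{2}$, $\hat P[\ell]=\sum_{l}\gamma^{2}[\ell][l]$, $\|\bs{A}[\ell]\|^{2}$, and $n^{-1}\mathrm{Tr}(\bs{A}^{\T}[\ell]\bs{A}[\ell])$ lie in $[C_{0}^{-1},C_{0}]$.
\end{assumption}

Random factors $\bs{U}[\ell]\bs{\Sigma}[\ell]$ are covered by conditioning. In this section, $c$, $C$, and their subscripted versions are positive constants that depend only on $C_{0}$, $W$, and the law of $X$. In particular, they do not depend on $L$.

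Let $\mmse(s)$ be the minimum mean-square error (MSE) of $X$ given $U=sX+\sqrt sZ$, where $Z\sim\mathcal{N}(0,1)$. Let $\lambda_{1},\ldots,\lambda_{n}$ be the eigenvalues of $\bar\sigma^{-2}\bs{A}^{\T}[\ell]\bs{A}[\ell]$. For a profile $S=(S[\ell])$, define
\begin{gather*}
\snr_{l}(S)=\sum_{\ell}\tilde\gamma^{2}[\ell][l]S[\ell],\qquad
v_{\ell}(S)=\sum_{l}\gamma^{2}[\ell][l]\,\mmse(\snr_{l}(S)),\qquad
m_{\ell}(\beta)=\frac1n\sum_{i=1}^{n}\frac1{\beta+\lambda_{i}},\\
\Psi_{\ell}(S)=\frac1{v_{\ell}(S)}-S[\ell],\qquad\Phi_{\ell}(\beta)=\frac1{m_{\ell}(\beta)}-\beta.
\end{gather*}
The state evolution recursions start from $S_{0}=0$ and read
\begin{equation}\label{SE}
\beta_{t}[\ell]=\Psi_{\ell}(S_{t}),\qquad S_{t+1}[\ell]=\Phi_{\ell}(\beta_{t}[\ell]),\qquad
\bar v_{\B,t}[l]=\mmse(\snr_{l}(S_{t})).
\end{equation}
These are the recursions of \cite{T23} with the finite-size spectrum, written in terms of $\beta_{t}=1/\bar v_{\B\to\A,t}$ and $S_{t+1}=1/(|\mathcal{W}[\ell]|\bar v_{\A\to\B,t})$.

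We need some elementary properties. The identity $\mmse'(s)=-\E[\mathrm{Var}(X|U)^{2}]$ from \cite{GWSV} and the Cauchy--Schwarz inequality give
\[
\frac{\partial\Psi_{\ell}}{\partial S[\ell]}
=\frac{|\mathcal{W}[\ell]|\sum_{l}\gamma^{4}[\ell][l]\,|\mmse'(\snr_{l})|}{v_{\ell}^{2}}-1\ge0,
\qquad
\Phi_{\ell}'=\frac{n^{-1}\sum_{i}(\beta+\lambda_{i})^{-2}}{m_{\ell}^{2}}-1\ge0.
\]
The other partial derivatives of $\Psi_{\ell}$ are also non-negative, and $0\le\Phi_{\ell}\le\max_{i}\lambda_{i}$. Since $\mmse$ is positive, it follows that $S_{t}[\ell]\in[0,C]$ and $\beta_{t}[\ell]\in[1/\hat P[\ell],\beta_{\max}]$ for a constant $\beta_{\max}$. Both sequences are non-decreasing, so they converge to a fixed point. On these ranges, $\Phi_{\ell}$, $\Psi_{\ell}$, and $\mmse\circ\snr_{l}$ are $C$-Lipschitz in the maximum norm.

The next lemma pays for the probe with part of the gap between $\sigma^{2}$ and $\bar\sigma^{2}$.

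\begin{lemma}\label{lem_probe}
Let $\epsilon\in(0,1/2]$, $\sigma^{2}\le(1-\epsilon)\bar\sigma^{2}$, and $N\ge C/\epsilon$. After replacing $\bs{V}$ by $\bs{V}\bs{O}$ for a random orthogonal matrix $\bs{O}$, the receiver can compute from $\bs{y}$ and its own randomness
\begin{itemize}
\item a probe as in Assumption~\ref{as_matrix}, for any $K\ge C\epsilon^{-3/2}(1+\sqrt P)$, and
\item observations $\tilde y_{i}=\tilde\lambda_{i}z_{i}+\tilde\lambda_{i}^{1/2}\tilde w_{i}$, where $\tilde\lambda_{i}\in[0,C]$ is deterministic and $\tilde{\bs{w}}$ is a Gaussian input.
\end{itemize}
If $\tilde m_{\ell}$ and $\tilde\Phi_{\ell}$ are defined with $\tilde\lambda_{i}$ in place of $\lambda_{i}$, then $\tilde\Phi_{\ell}\ge\Phi_{\ell}+c\epsilon$ on $[C_{0}^{-1},\beta_{\max}]$.
\end{lemma}

\begin{proof}
Add noise to raise the variance to $(1-\epsilon)\bar\sigma^{2}$. Then $\bs{U}^{\T}\bs{y}$ gives independent observations $y_{i}^{+}=\lambda_{i}^{+}z_{i}+(\lambda_{i}^{+})^{1/2}Z_{i}$ with SNR $\lambda_{i}^{+}=\lambda_{i}/(1-\epsilon)$. For $\mu<\lambda_{i}^{+}$, such an observation splits into two with independent noises and SNRs $\mu$ and $\lambda_{i}^{+}-\mu$. The first is $(\mu/\lambda_{i}^{+})y_{i}^{+}$ plus fresh Gaussian noise of variance $\mu(1-\mu/\lambda_{i}^{+})$, and the second is $y_{i}^{+}$ minus the first.

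Let $\mu=c_{0}\epsilon$ with $c_{0}$ small. By Assumption~\ref{as_OAMP}, at least $cn$ of the $\lambda_{i}$ exceed $c$. So we can fix a set $\mathcal{H}$ of $\lceil\mu n\rceil\le2\mu n$ indices with $\lambda_{i}^{+}>\mu$. Let $\mathcal{G}_{1}$ consist of the other indices with $\lambda_{i}^{+}>\mu$, and let $\mathcal{G}_{0}\supset\mathcal{H}$ be the complement of $\mathcal{G}_{1}$. Subscripts $0$ and $1$ denote restriction to these sets. Split off SNR $\mu$ on $\mathcal{G}_{1}\cup\mathcal{H}$. Put $\tilde\lambda_{i}=\lambda_{i}^{+}-\mu$ on $\mathcal{G}_{1}$ and $\tilde\lambda_{i}=0$ on $\mathcal{G}_{0}$.

Let $\bs{O}$ be the identity on $\mathcal{G}_{1}$ and a Haar matrix $\bs{O}_{0}$ on $\mathcal{G}_{0}$. Then $\bs{V}\bs{O}$ is Haar-distributed and independent of $\bs{O}$. Redefine $\bs{z}=(\bs{V}\bs{O})^{\T}\vec{\bs{x}}$, which leaves $\bs{z}_{1}$ unchanged. With $\bs{\Pi}$ the coordinate projection onto $\mathcal{H}$, the split-off observations determine
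\[
\bs{\xi}_{1}=\bs{z}_{1}+\mu^{-1/2}\bs{w}_{1}',\qquad
\bs{\xi}_{0}=\frac{|\mathcal{G}_{0}|}{|\mathcal{H}|}\bs{O}_{0}^{\T}\bs{\Pi}\big(\bs{O}_{0}\bs{z}_{0}+\mu^{-1/2}\bs{w}_{0}'\big),
\]
where $\bs{w}'$ is standard Gaussian. The seed $\omega=(\bs{O},\bs{w}')$ is independent of $(\bs{V}\bs{O},\tilde{\bs{w}})$.

Fix $\bs{u}$ with $|\bs{u}|=1$. Given $\bs{O}$, the noise term in $\bs{u}^{\T}(\bs{\xi}-\bs{z})$ is Gaussian with variance at most $n/\mu^{3}$. The remaining term is
\[
\frac{|\mathcal{G}_{0}|}{|\mathcal{H}|}(\bs{\Pi}\bs{O}_{0}\bs{u}_{0})^{\T}\bs{\Pi}\bs{O}_{0}\bs{z}_{0}-\bs{u}_{0}^{\T}\bs{z}_{0}.
\]
For a Euclidean unit vector $\bs{q}$, concentration on the sphere~\cite{Vershynin} shows that $\|\bs{\Pi}\bs{O}_{0}\bs{q}\|^{2}-|\mathcal{H}|/|\mathcal{G}_{0}|$ has sub-Gaussian norm at most $C|\mathcal{G}_{0}|^{-1/2}$. By polarization, the remaining term has sub-Gaussian norm at most $C\sqrt{nP}/\mu$. Division by $n$ gives the probe bound.

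Finally, $\tilde\lambda_{i}\ge\lambda_{i}^{+}-\mu$ outside $\mathcal{H}$, and $\lambda_{i}^{+}-\lambda_{i}\ge\epsilon\lambda_{i}$. Hence
\[
\tilde m_{\ell}(\beta)\le\frac1n\sum_{i}\frac1{\beta+\lambda_{i}^{+}}+C\mu\le m_{\ell}(\beta)-c\epsilon+C\mu.
\]
Since $m_{\ell}\le C_{0}$, a small $c_{0}$ gives the last claim.
\end{proof}

We next define the algorithm. Put $h=c_{1}\epsilon$, and let the integer $C_{1}$ exceed the Lipschitz constants of all $\Psi_{\ell}$ by at least one. Quantize (\ref{SE}) to the \emph{levels}
\[
S_{t}^{\B}=h\lfloor S_{t}/h\rfloor,\qquad
S_{t}^{\A}=h\max\big\{0,\lfloor(\beta_{t}-1/\hat P)/h\rfloor-C_{1}\big\},
\]
with $S_{-1}^{\A}=0$, and put $\hat\beta_{t}=S_{t}^{\A}+1/\hat P$. Then $0\le\beta_{t}-\hat\beta_{t}\le(C_{1}+1)h$. For small $c_{1}$, Lipschitz continuity and Lemma~\ref{lem_probe} give
\begin{equation}\label{slack}
S_{t}^{\A}[\ell]+h\le\Psi_{\ell}(S_{t}^{\B})-\frac1{\hat P[\ell]}\quad\text{if }S_{t}^{\A}[\ell]>0,
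\qquad
S_{t+1}^{\B}[\ell]+h\le\tilde\Phi_{\ell}(\hat\beta_{t}[\ell]).
\end{equation}

Let $f_{\mathrm{opt}}(u;s)=\E[Xe^{uX-sX^{2}/2}]/\E[e^{uX-sX^{2}/2}]$ be the posterior mean of $X$ given $U=u$. Our denoiser $f(u;s)$ is $f_{\mathrm{opt}}$ with $u$ clipped to $[-b,b]$, where $b=C_{2}\sqrt{\log(1/h)}$.

Every link has $\bar{\bs{\Gamma}}=\bs{I}$. It is updated only when the level of its receiving module increases, and $\bar a_{k}$ is the square root of that increase. Each module stores the sum $\bs{Y}=\sum_{k}\bar a_{k}\bs{r}_{k}$ over the messages it has received. Iteration $t=0,1,\ldots$ consists of three steps, in which $\bs{d}'$ denotes a fresh standard Gaussian vector each time.
\begin{enumerate}
\item Let $\bs{Y}_{\B}[\ell][l]$ be the block of $\bs{Y}_{\B}[\ell]$ belonging to column section $l$. The current estimate is
\[
\hat{\bs{x}}_{t}[l]=f\Big(\sum_{\ell}\tilde\gamma[\ell][l]\bs{Y}_{\B}[\ell][l];\ \snr_{l}(S_{t}^{\B})\Big),
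\]
with $f$ applied element-wise. It is recomputed only when its argument changes.
\item If $S_{t}^{\A}[\ell]>S_{t-1}^{\A}[\ell]$, module~B stacks the vectors $\tilde\gamma[\ell][l]\hat{\bs{x}}_{t}[l]$ into $\hat{\bs{s}}$ and sends
\[
\bs{p}=\frac{\hat{\bs{s}}-\eta\bs{Y}_{\B}}{v_{\ell}(S_{t}^{\B})}+h\bs{d}',\qquad
\eta=\sum_{l}\gamma^{2}[\ell][l]\,\E f'(U;s)\big|_{s=\snr_{l}(S_{t}^{\B})}.
\]
\item If $S_{t+1}^{\B}[\ell]>S_{t}^{\B}[\ell]$, module~A computes $\hat s_{i}=(Y_{\A,i}+\tilde y_{i})/(\hat\beta_{t}+\tilde\lambda_{i})$ and sends
\[
\bs{p}=\frac{\hat{\bs{s}}}{\tilde m_{\ell}(\hat\beta_{t})}-\bs{Y}_{\A}+h\bs{d}'.
\]
\end{enumerate}
All vectors are sent through Algorithm~\ref{alg} with $K=h^{-C_{3}}$ and $\Delta=h^{2}K^{-\nu}$.

\begin{theorem}\label{thm_OAMP}
Under Assumption~\ref{as_OAMP}, the constants can be chosen so that the following holds for all $L\ge1$, $\epsilon\in(0,1/2]$, $0\le\sigma^{2}\le(1-\epsilon)\bar\sigma^{2}$, and $N\ge\epsilon^{-C}$.
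\begin{itemize}
\item Each link is updated at most $C/\epsilon$ times during the entire run.
\item With probability at least $1-L\exp(-\epsilon^{C}N)$, the algorithm does not abort and
\begin{equation}\label{tracking}
\sup_{0\le t'\le t<\infty}\ \max_{l}\ \Big|\frac1N(\hat{\bs{x}}_{t'}[l]-\bs{x}[l])^{\T}(\hat{\bs{x}}_{t}[l]-\bs{x}[l])-\bar v_{\B,t}[l]\Big|\le\epsilon.
\end{equation}
\end{itemize}
In particular, the final MSE is within $\epsilon$ of the fixed point of (\ref{SE}) in every section.
\end{theorem}

\begin{proof}
The levels are bounded, non-decreasing multiples of $h$. This proves the first statement and shows that the sequence of updates is finite. We verify the assumptions of Theorem~\ref{thm_SE}.

\emph{Step 1: The denoiser.}
Let $s\le C$. By Jensen's inequality, the denominator of $f_{\mathrm{opt}}$ is at least $e^{-s/2}$. For $|u|\le b$, therefore,
\[
0\le f_{\mathrm{opt}}'(u;s)=\mathrm{Var}(X|U=u)\le e^{s/2}\E[X^{2}e^{b|X|}]\le Ce^{Cb^{2}}.
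\]
Also $|f_{\mathrm{opt}}(0;s)|\le C$. So $f$ and its Lipschitz constant are bounded by $h^{-C}$. Monotonicity gives $|f-f_{\mathrm{opt}}|\le|f_{\mathrm{opt}}-f_{\mathrm{opt}}(0;s)|1_{\{|u|>b\}}$. By the Cauchy--Schwarz inequality and $\E X^{4}<\infty$,
\begin{equation}\label{clipping}
\E[\{f(U;s)-f_{\mathrm{opt}}(U;s)\}^{2}]+|\E f'(U;s)-\mmse(s)|\le C\Pr(|U|>b)^{1/2}\le h^{4}
\end{equation}
for large $C_{2}$, since $U$ is sub-Gaussian.

\emph{Step 2: The Gaussian model averaged over the signals.}
A module at level $S$ holds $\bs{Y}=S\bar{\bs{s}}+\sqrt S\bs{Z}$ with $\bs{Z}$ standard Gaussian, and $\E|\bar{\bs{s}}|^{2}=\hat P$. Both vectors $\bs{p}$ have zero expected divergence in their own $\bs{Y}$. By Stein's lemma, the averaged expectations in (\ref{onsager}) vanish.

Ignore clipping and dither for the moment. In module~B, $\hat{\bs{s}}$ is then the posterior mean of $\bar{\bs{s}}$, with MSE $v=v_{\ell}(S_{t}^{\B})=\eta$. In module~A all second moments are affine in $P$, so we may compute them with $P=\hat P$. Then $\hat{\bs{s}}$ is again the posterior mean, with MSE $v=\tilde m_{\ell}(\hat\beta_{t})$. In both cases,
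\[
\bar{\bs{p}}-(v^{-1}-S)\bar{\bs{s}}=v^{-1}(\hat{\bs{s}}-\bar{\bs{s}})-\sqrt S\bs{Z},\qquad
\E\ip{\hat{\bs{s}}-\bar{\bs{s}}}{\bar{\bs{s}}}=-v,\qquad\E\ip{\hat{\bs{s}}}{\sqrt S\bs{Z}}=Sv.
\]
The first vector has second moment $v^{-1}-S$ and expected inner product $-1$ with $\bar{\bs{s}}$. So the gain and the variance in (\ref{supplied}) both equal $v^{-1}-S-1/\hat P$. This is the corresponding right side in (\ref{slack}). By (\ref{clipping}), clipping and dither change both quantities by at most $Ch^{2}$.

Without clipping, $\hat{\bs{x}}_{t}[l]$ is the posterior mean given all messages delivered to modules~B before iteration $t$. For $t'\le t$, the estimate $\hat{\bs{x}}_{t'}[l]$ is a function of these messages. The expected covariance in (\ref{tracking}) is therefore $\mmse(\snr_{l}(S_{t}^{\B}))$. With clipping, it is within $Ch$ of $\bar v_{\B,t}[l]$.

\emph{Step 3: Conditioning on the signals.}
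For each $l$, the estimate $\hat{\bs{x}}_{t}[l]$ changes at most $C/h$ times. Hence (\ref{tracking}) involves only $J\le CL/h^{2}$ distinct functions. Consider $P$, $|\bs{x}[l]|^{2}$, and the conditional expectations given the signals of these $J$ functions and of the inner products in (\ref{supplied}) and (\ref{onsager}), all in the Gaussian model. Each is an average of at least $N$ independent terms, with the term for a signal element $x$ bounded by $h^{-C}(1+x^{2})$. By Bernstein's inequality~\cite{Vershynin}, all are within $\Delta$ of their means outside probability $CLh^{-2}\exp(-h^{C}N\Delta^{2})$.

Fix signals for which this holds. For large $C_{3}$, Lemma~\ref{lem_probe} and Steps~1 and 2 give Assumptions~\ref{as_matrix} and \ref{as_function}, and the $J$ functions are test functions. The dither gives $\bs{\Gamma}_{k}\succeq h^{2}\bs{I}$. The new level of the receiving module is $\|\bar{\bs{a}}_{k}\|^{2}$, so Step~2 and (\ref{slack}) give
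\[
\bs{a}_{k}^{\T}\bs{\Gamma}_{k}^{-1}\bs{a}_{k}\ge\frac{a_{k}^{2}}{\Gamma_{kk}}\ge2a_{k}-\Gamma_{kk}\ge\|\bar{\bs{a}}_{k}\|^{2}+h-Ch^{2}.
\]
Thus Assumption~\ref{as_margin} holds for small $c_{1}$. Since $\Delta$ is a fixed power of $h$, the condition $N\ge\epsilon^{-C}$ implies $1\le\log N\le N\Delta^{2}$.

Theorem~\ref{thm_SE} now bounds the left side of (\ref{tracking}) by $K^{\nu}\Delta+\Delta+Ch\le\epsilon$. The total failure probability is at most $L\epsilon^{-C'}\exp(-\epsilon^{C'}N)$ for a constant $C'$. For large $C$ and $N\ge\epsilon^{-C}$, this is at most $L\exp(-\epsilon^{C}N)$.
\end{proof}

Thus a section size $N=O(\log L)$ suffices for any fixed accuracy, and $\log L=o(N)$ allows $\epsilon\to0$. No uniqueness or stability of the fixed point is needed. The Lipschitz and nonlinearity assumptions on $f_{\mathrm{opt}}$ in \cite[Theorem~2]{T23} are not needed either. On the other hand, we assume sub-Gaussian signals and a bounded spectral norm, and we have not optimized the exponents $\nu$ and $C$.

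The algorithm uses $O(L/\epsilon)$ matrix-vector products, and its schedule is computed offline from (\ref{SE}). Updating every section in every iteration takes at least order $L^{2}/W$ products before the wave reaches the center.

\section{Converse Results}\label{sec_converse}
We first show that exponential length is the limit for any guarantee on the largest MSE over sections.

\begin{theorem}\label{thm_converse}
Let Assumption~\ref{as_OAMP} hold, and fix $\sigma^{2}>0$ and $v\in(0,1)$. There is a constant $C$, which also depends on $\sigma^{2}$ and $v$, such that every estimator satisfies
\[
\Pr\Big(\max_{l}|\hat{\bs{x}}[l]-\bs{x}[l]|^{2}\le v\Big)\le\exp(-Le^{-CN}).
\]
\end{theorem}

\begin{proof}
Condition on the matrices, and reveal $\bs{x}[l]$ unless $W+1$ divides $l$. Each row section involves at most one unrevealed vector. The data reduce to at least $L/(W+1)$ independent observations $\bs{y}_{l}'=\bs{B}_{l}\bs{x}[l]+\bs{w}_{l}$, of dimension at most $(W+1)N$ and with $\|\bs{B}_{l}\|\le C$. By Markov's inequality, $\|\bs{y}_{l}'\|^{2}\le CN$ holds with probability at least $1/2$.

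Since $X$ has unit variance, its support has diameter at least $2$. Choose two bounded intervals of positive probability at distance greater than $2\sqrt v$. Given the data, select for each coordinate an interval at distance greater than $\sqrt v$ from its estimate. The product of the selected intervals has prior probability at least $e^{-CN}$, and the MSE exceeds $v$ on it.

The likelihood $\exp(-\|\bs{y}_{l}'-\bs{B}_{l}\bs{x}\|^{2}/(2\sigma^{2}))$ is at most $1$ everywhere. If $\|\bs{y}_{l}'\|^{2}\le CN$, it is at least $e^{-CN}$ on this product set, after enlarging $C$. In that case the MSE exceeds $v$ with posterior probability at least $e^{-2CN}$. The unrevealed vectors are independent given the data, so the probability in the theorem is at most $(1-e^{-2CN}/2)^{L/(W+1)}$. Enlarging $C$ again proves the claim.
\end{proof}

Suppose that $\sigma^{2}>0$ and that state evolution makes a nontrivial prediction, meaning $\max_{l}\bar v_{\B,t}[l]+\epsilon\le v<1$ for some $t$. By Theorems~\ref{thm_OAMP} and \ref{thm_converse}, the largest $L$ for which (\ref{tracking}) can hold with high probability is $e^{\Theta(N)}$.

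Finally, we show that the error model of \cite{T23} can leave its state evolution on long chains. Take $W=0$ and $N$ divisible by $4$. Let $\bs{D}$ be diagonal, with $N/4$ entries equal to $\sqrt2$, another $N/4$ equal to $-\sqrt2$, and the rest zero. Consider
\[
\bs{q}_{0}[\ell]=-\bs{x}[\ell],\qquad\bs{q}_{t}[0]=-\bs{x}[0],\qquad
\bs{q}_{t+1}[\ell+1]=\bs{V}[\ell]\bs{D}\bs{V}^{\T}[\ell]\bs{q}_{t}[\ell].
\]
The functions are separable and Lipschitz, and all Onsager coefficients vanish. By \cite[Theorem~1]{T23}, $|\bs{q}_{t}[\ell]|\to1$ for fixed $t$ and $\ell$.

However, $\bs{q}_{t}[t]$ is independent of $\bs{V}[t]$. So $|\bs{q}_{t}[t]|^{2}$ equals $|\bs{x}[0]|^{2}$ times $t$ independent copies of $Y$, where $Y/2\sim\mathrm{Beta}(N/4,N/4)$. We have $\E Y=1$, $\mathrm{Var}(Y)=2/(N+2)$, and $Y\le2$. Hence $1-\E\sqrt Y=\E[(\sqrt Y-1)^{2}]/2\ge\mathrm{Var}(Y)/12$, and
\[
\E|\bs{q}_{t}[t]|\le\exp\Big(-\frac{t}{6(N+2)}\Big).
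\]
At $t=L-1\gg N$, the true value tends to $0$ while the prediction is $1$. A general framework for such chains must therefore modify the iteration or restrict the functions.

\end{document}
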